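\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\bin}{\{0,1\}}
\newcommand{\UC}{\mathcal{UC}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Inf}{\mathrm{I}}
\newcommand{\E}{\mathbf{E}}

\title{Defined variables do not suffice to make unit refutation complete
formulas propagation complete in polynomial size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\bigskip
\small
A CNF formula is \emph{unit refutation complete} (URC), if unit clause
propagation detects every inconsistent partial assignment, and it is
\emph{propagation complete} (PC), if it also derives every implied literal.
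Ku\v{c}era and Savick\'y asked whether every URC formula has a PC encoding
of polynomial size. We prove that the answer is negative for encodings whose
auxiliary variables are arbitrary functions of the input variables. More
generally, for every $c$ there are $\epsilon>0$ and URC formulas of
arbitrarily large length $s$, such that in every PC encoding of length at most
$s^c$, some input has more than $2^{s^\epsilon}$ extensions to a model.
Under the same restriction on the encodings, we separate the first two levels
of the hierarchy $\UC_k$, which Gwynne and Kullmann conjectured to be strict
in the presence of auxiliary variables. For encodings with an unrestricted
number of extensions, both questions remain open.
\end{abstract}

\section{Introduction}

Formulas representing the same Boolean function can differ greatly in what
unit clause propagation (UCP) derives from them. Savick\'y \cite{Sav23}
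groups formulas into classes with the same behavior of UCP and orders the
classes by their strength. Inside a class, there is little to gain, since
removing redundant clauses yields a formula whose size is optimal up to the
square of the number of the variables. In this paper, we investigate the cost
of moving up to the strongest class, which consists of the
\emph{propagation complete} (PC) formulas \cite{BMS12}. We start from a formula
that is already \emph{unit refutation complete} (URC) \cite{dV94}. On such a
formula, UCP finds all contradictions and may miss only implied literals.

Let us look at an example of the kind used in \cite{KS20}. The Horn formula
$$
\theta = (\neg a \vee \neg v_1 \vee \ldots \vee \neg v_k) \wedge
\bigwedge_{i=1}^k (\neg a \vee \neg u_i \vee v_i)
$$
is URC. If $u_i$ or $v_i$ is set to $1$ for every $i$, then $\neg a$ is
implied, and an equivalent PC formula needs a separate clause for each of
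these $2^k$ choices. The blow-up disappears, if we introduce the variables
$y_i \leftrightarrow u_i \vee v_i$. The clauses expressing these definitions
together with
$$
(\neg a \vee \neg y_1 \vee \ldots \vee \neg y_k) \wedge
\bigwedge_{i=1}^k (\neg a \vee \neg y_i \vee v_i)
$$
form a PC formula of linear size. It is an \emph{encoding} of $\theta$, which
means that the models of $\theta$ are the projections of its models. Moreover,
the encoding is \emph{parsimonious}, which means that every model of $\theta$
has exactly one extension. Parsimonious encodings are those that preserve the
number of the models, and they include everything that can be obtained by
adding definitions and implied clauses.

Ku\v{c}era and Savick\'y \cite{KS20} proved an exponential separation of
URC and PC formulas without auxiliary variables and asked whether every URC
formula has a PC encoding of polynomial size. Their separating formulas
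do have such encodings. The situation is similar for the hierarchy $\UC_k$, in
which $\UC_1$ is the class of URC formulas and $\UC_2$ is obtained by adding
the failed literal rule to UCP. Gwynne and Kullmann \cite{GK13a} separated its
levels without auxiliary variables. They showed that their examples have small
URC encodings and conjectured \cite[Conjecture~7.3]{GK13a} that the hierarchy
is strict even if auxiliary variables are allowed.

The standard method for superpolynomial lower bounds with auxiliary variables
does not apply to these questions. It relies on the polynomial equivalence of
monotone circuits and encodings for which UCP is complete on the input
variables \cite{BKNW09,GK13b}. For a formula in $\UC_1$ or $\UC_2$, the relevant
circuit is small, and introducing a variable for each gate yields a small
encoding of this type, which is even parsimonious. Hence, a lower bound has to
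use partial assignments of the auxiliary variables, without any knowledge of
what these variables mean.

The main result of the paper is that no polynomial bounds the length of
parsimonious PC encodings of URC formulas. The same is true for parsimonious
URC encodings of formulas in $\UC_2$. The auxiliary variables may be arbitrary
functions of the input and the clauses may be of any length. Parsimony can be
relaxed to a bound $2^{s^\epsilon}$ on the number of the extensions of an
input, where $s$ is the length of the original formula and $\epsilon$ depends on
the degree of the polynomial. We are not able to remove this assumption, so the
two questions are not settled in full generality.

The main part of the proof is a structural result. Assume that a small URC
formula contains variables $z_1,\ldots,z_n$ and a variable for every sum
$z_i \oplus z_j$, and that every $z \in \bin^n$ has exactly one extension to a
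model. We show that there is a part of the cube $\bin^n$ of any prescribed
constant dimension on which \emph{all} variables of the formula are very simple
functions. In particular, none of them is a parity of three or more free
coordinates of this part. On the other hand, we construct a URC formula for
which any short derivation of certain implied literals needs intermediate
results that are not simple in this sense.

Several of our tools are known. The sunflower arguments follow the
approximation method of Razborov \cite{Raz85}, with spread families as in
\cite{Ros14,ALWZ21}. Random labels are used in a way similar to lifting
theorems \cite{LMMPZ22}, and fixing coordinates to obtain a flat distribution
is taken from \cite{GLMWZ16}. The use of the chain rule in
Section~\ref{sec:stability} is related to correlation rounding \cite{RT12}.

Section~\ref{sec:results} formulates the results and
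Section~\ref{sec:formulas} describes the separating formulas.
Section~\ref{sec:approximation} presents a version of the approximation method,
which is applied to projections of URC formulas in
Section~\ref{sec:projections}. The structural result is proven in
Sections~\ref{sec:stability} and~\ref{sec:tame}, and the separations are derived
from it in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} discusses the
remaining questions.

\section{Preliminaries}

\subsection{CNF formulas and encodings}

By a formula, we mean a CNF formula. Its length $\|\phi\|$ is the number of
the occurrences of literals in it. A partial assignment is identified with a
consistent set of literals and with their conjunction.

\begin{definition}
A formula $\phi$ is \emph{URC}, if UCP derives a contradiction from
$\phi\wedge\alpha$ for every partial assignment $\alpha$ for which
$\phi\wedge\alpha$ is unsatisfiable. It is \emph{PC}, if, in addition, UCP
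derives all literals implied by $\phi\wedge\alpha$ whenever $\phi\wedge\alpha$
is satisfiable.
\end{definition}

The \emph{failed literal rule} extends $\alpha$ by $\neg l$, if UCP derives a
contradiction from $\phi\wedge\alpha\wedge l$. A formula $\phi$ belongs to
$\UC_2$, if every unsatisfiable $\phi\wedge\alpha$ is refuted by repeated use of
this rule and UCP.

\begin{definition}
A formula $\psi(x,y)$ is an \emph{encoding} of a formula $\phi(x)$, if the
models of $\phi$ are exactly the assignments of $x$ that extend to a model of
$\psi$. The \emph{ambiguity} of the encoding is the maximum number of such
extensions of one assignment, and an encoding of ambiguity $1$ is
\emph{parsimonious}. An encoding is \emph{domain consistent}, if it satisfies
the definition of a PC formula restricted to partial assignments and literals
on the variables $x$.
\end{definition}

A URC or PC encoding is an encoding which is URC or PC as a formula on all its
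variables. Every PC encoding is URC and domain consistent.

\subsection{Subsets of the Boolean cube}

Logarithms are binary and $[n]=\{1,\ldots,n\}$. The \emph{density} of
$A\subseteq\bin^Z$ is $|A|/2^{|Z|}$. The restriction of a point $y$ to a set of
coordinates $U$ is denoted $y_U$.

\begin{definition}
A \emph{box} of dimension $d$ is the set of the $2^d$ points obtained from a
point by flipping any union of $d$ given disjoint non-empty sets of
coordinates, which are called \emph{blocks}. A subset $A$ of a box $B$ is
\emph{$2$-full} in $B$, if every assignment of at most two coordinates that
occurs in $B$ occurs also in $A$.
\end{definition}

By choosing one representative coordinate in each block, we identify a box
with $\bin^d$. For example, the points of even parity form a $2$-full subset
of $\bin^3$. The next lemma is a version of the cube lemma of Szemer\'edi
\cite{Sze69}.

\begin{lemma}\label{lem:box}
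If $D\ge 0$ is an integer and $|Z|\ge 2^d(D+1)$, then every
$A\subseteq\bin^Z$ of density at least $2^{-D}$ contains a box of dimension $d$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Otherwise, let $U\subseteq Z$ have size $D+1$ and
let $X$ be the number of the extensions in $A$ of a random assignment of
$Z\setminus U$. Since $\E X\ge 2$, we have $\E[X(X-1)]\ge 2$. Hence, there
are two different assignments of $U$ whose common extensions in $A$ have
density at least $2^{-2D-1}$ in $\bin^{Z\setminus U}$. The coordinates in which
they differ form the first block. We continue in $Z\setminus U$ with $D+1$
doubled. In $d$ steps, we use $(2^d-1)(D+1)$ coordinates.
\end{proof}

A random point $y\in\bin^Z$ is \emph{$(D,r)$-flat}, if
$\Pr[y_U=a]\le 2^{D-|U|}$ for every $U\subseteq Z$ with $|U|\le r$ and every
$a\in\bin^U$.

\begin{lemma}\label{lem:flatten}
If $A$ has density at least $2^{-D}$, then one can fix at most $Dr$
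coordinates so that the remaining part of $A$ is non-empty and its uniformly
random point is $(1,r)$-flat on the other coordinates.
\end{lemma}

\begin{proof}
As long as some $U$ and $a$ violate flatness, fix $y_U=a$. Each step
at least doubles the density, so there are at most $D$ steps.
\end{proof}

A set $A\subseteq\bin^r$ \emph{shatters} a set of positions, if all
assignments of these positions occur in $A$. By the Sauer--Shelah lemma
\cite{Sau72,She72}, if $r\ge2$ and $|A|>r^m$, then $A$ shatters some $m$
positions.

Entropy and mutual information are denoted $\Ent$ and $\Inf$. We use their basic
properties and the following form of Pinsker's inequality \cite{CT06}. The
total variation distance between the distribution of $(X,Y)$ and the product of
its marginals is at most $\sqrt{\Inf(X;Y)}$.

\subsection{Spread families}

A non-empty family $\mathcal S$ of sets of the same size $v\ge1$ is
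\emph{$R$-spread}, if every set $T$ is contained in at most
$R^{-|T|}|\mathcal S|$ of its members. A subfamily containing at least a
fraction $1/b$ of the members is $(R/b)$-spread.

\begin{lemma}\label{lem:spread}
Let $\mathcal S$ be an $R$-spread family of sets of size $v\le w$.
\begin{itemize}
\item[(i)] $\mathcal S$ has at least $R/w$ pairwise disjoint members.
\item[(ii)] If every element is chosen independently with probability
$p\ge1/R$, then the chosen set contains no member of $\mathcal S$ with
probability at most $\exp(-Rp/2^{w+1})$.
\end{itemize}
\end{lemma}

\begin{proof}
The union of a maximal disjoint subfamily intersects all members, so it has at
least $R$ elements. This implies (i). By Janson's inequality \cite{JLR00}, the
probability in (ii) is at most $\exp(-\lambda^2/(2\Lambda))$, where
$\lambda=|\mathcal S|p^v$ and $\Lambda$ is the sum of $p^{|S\cup S'|}$ over
the ordered pairs of intersecting members, including $S=S'$. Since
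$\Lambda\le\lambda^2\sum_{i=1}^v\binom vi(Rp)^{-i}\le\lambda^22^w/(Rp)$,
(ii) follows.
\end{proof}

\section{The results}
\label{sec:results}

The main result is the following separation.

\begin{theorem}\label{thm:pc}
For every integer $c\ge1$, there are $\epsilon>0$ and arbitrarily long URC
formulas $\phi$ with clauses of length at most $3$ satisfying the following.
No encoding of $\phi$ of length at most $\|\phi\|^c$ and of ambiguity at most
$2^{\|\phi\|^\epsilon}$ is both URC and domain consistent. In particular, no such
encoding is PC.
\end{theorem}

A small change of the formulas yields an analogous separation of $\UC_2$ and
$\UC_1$.

\begin{theorem}\label{thm:urc}
For every integer $c\ge1$, there are $\epsilon>0$ and arbitrarily long formulas
$\phi'\in\UC_2$ with clauses of length at most $3$ which have no URC encoding of
length at most $\|\phi'\|^c$ and of ambiguity at most $2^{\|\phi'\|^\epsilon}$.
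\end{theorem}

Both theorems rely on a property of URC formulas that contain the following
constraint.

\begin{definition}
Let $\Gamma_n$ be the formula on the variables $e_{ij}=e_{ji}$,
$0\le i<j\le n$, consisting of the four clauses expressing
$e_{ij}\oplus e_{jk}\oplus e_{ik}=0$ for every three different indices.
Denote $z_i=e_{0i}$.
\end{definition}

Every assignment of $z=(z_1,\ldots,z_n)$ extends to exactly one model of
$\Gamma_n$, namely by $e_{ij}=z_i\oplus z_j$. Note that the condition that $z$
belongs to a given box is a partial assignment of the variables $e_{ij}$.

Assume that $\psi$ implies $\Gamma_n$ and has a model with $z=y$ for every
$y\in\bin^n$. A \emph{selection} chooses one such model for every $y$. We say
that a literal is \emph{true at $y$}, if it is true in the chosen model.

\begin{definition}
A box $B\subseteq\bin^n$ is \emph{tame} for a selection, if for every box
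$B'\subseteq B$, every literal which is true on a $2$-full subset of $B'$ is
true on the whole of $B'$.
\end{definition}

\begin{theorem}\label{thm:tame}
Let $C$ and $d$ be fixed positive integers, let $\tau$ be a sufficiently large
integer, and let $n=\tau^{700}$. Let $\psi$ be a URC formula which implies
$\Gamma_n$ and whose length and number of the variables are at most $n^C$.
Assume that every assignment of $z$ extends to at least one and at most $2^\tau$
models of $\psi$. Then every selection has a tame box of dimension $d$.
\end{theorem}

We make no attempt to optimize the exponents.

\section{The separating formulas}
\label{sec:formulas}

Let $L\ge4$ be an even constant, let $n$ be large, and let $q=n^L$. The formula
$\phi$ is the conjunction of $\Gamma_n$, of Horn formulas called gadgets, and of
clauses which can identify the variables of the gadgets with literals of
$\Gamma_n$.

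There is one \emph{gadget} for every tuple $(i_0,\ldots,i_{L-1})$ of different
elements of $[n]$. It is based on a graph with layers $0,\ldots,L$. Layer $0$
is a single vertex $o$, layer $L$ is a single vertex $o'$, and each of the other
layers consists of $q$ \emph{inner} vertices. There is an edge $uv$ whenever $v$
is in the layer following the layer of $u$. The gadget has its own variable
$a$, a variable $c_v$ for every inner vertex, and a variable $x_{uv}$ for every
edge. Let $c_o=a$ and $c_{o'}=\neg a$. The clauses of the gadget are
\begin{equation}\label{eq:gadget}
x_{uv}\wedge c_u\to c_v
\end{equation}
for all edges $uv$. Hence, a path of true edges from $o$ to $o'$ implies
$\neg a$.

A \emph{labeling} $h$ assigns a bit $h_v$ to every inner vertex of every
gadget, and we let $h_o=0$ and $h_{o'}=1$. For a vertex $u$ in layer $j$ and an
edge $uv$, the labeling prescribes the equations
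\begin{equation}\label{eq:glue}
c_u=z_{i_j}\oplus z_{i_{j+1}}\oplus h_u\;,\qquad
x_{uv}=z_{i_j}\oplus z_{i_{j+2}}\oplus h_u\oplus h_v\oplus1\;,
\end{equation}
where the subscripts of $i$ are taken modulo $L$. The equations for $o$ and
$o'$ are equivalent. The equations imply that $x_{uv}$ is true if and only if
$c_u=c_v$, so they imply (\ref{eq:gadget}).

Each equation in (\ref{eq:glue}) identifies a variable of a gadget with a
literal on some $e_{ij}$, and we write it as two implications between literals.
Consider all triples $(l,l',\pi)$, where $\pi$ labels the at most two inner
vertices occurring in an equation and $l\to l'$ is one of the two resulting
implications. We want the implication to be enforced only if a complete
labeling extending $\pi$ is specified.

Let $v_1,\ldots,v_T$ be all inner vertices of all gadgets. For each of them,
introduce two \emph{switches} $g_{v,0}$ and $g_{v,1}$ and the clause
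$\neg g_{v,0}\vee\neg g_{v,1}$. For every triple $(l,l',\pi)$, introduce a
\emph{chain} $p_0,\ldots,p_T$, where $p_0=l$, $p_T=l'$, and the other members are
new variables. Step $k\in[T]$ of the chain consists of the clauses
\begin{equation}\label{eq:chain}
p_{k-1}\wedge g_{v_k,b}\to p_k
\end{equation}
for all labels $b$ of $v_k$ compatible with $\pi$. A step is \emph{active}, if
one of the switches in its clauses is true, and a chain is active, if all its
steps are.

This finishes the description of $\phi$. The formula $\phi'$ is obtained by
adding the clauses $x_{uv}\wedge c_v\to c_u$, which are also implied by
(\ref{eq:glue}). There are at most $q$ gadgets, $O(q^2)$ vertices, and
$O(q^3)$ chains. Hence, both formulas have length $O(q^5)$, which is at most
$q^6$ for large $n$.

\begin{proposition}\label{prop:upper}
The formula $\phi$ is URC and $\phi'\in\UC_2$.
\end{proposition}

\begin{proof}
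Let $\alpha$ be a partial assignment closed under UCP which falsifies no clause.
For $\phi'$, assume also that it is closed under the failed literal rule. It is
sufficient to extend $\alpha$ to a model.

Set all unassigned switches to $0$. The pairs $ij$ for which $\alpha$ assigns
$e_{ij}$ form disjoint cliques, and every triangle in them has even parity.
Hence, $\alpha$ extends to a model of $\Gamma_n$. For the gadgets, we
distinguish two cases.

If some inner vertex has no true switch, then no chain is active. In $\phi$, set
all unassigned variables of the gadgets to $0$. This satisfies the Horn clauses
(\ref{eq:gadget}). In $\phi'$, set the unassigned variables $x_{uv}$ to $0$.
What remains is a system of equivalences between literals. Each of its
components is either assigned by $\alpha$ or completely unassigned. In the
latter case, it has a solution, since otherwise its literals would fail.

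If every inner vertex has a true switch, the switches define a labeling $h$, and
the active chains are those which represent the equations (\ref{eq:glue}) for
$h$. Define the variables of the gadgets by these equations. This agrees with
$\alpha$, since UCP passes through active chains in both directions.

In both cases, $l\to l'$ is satisfied for every active chain. Set an
unassigned inner member $p_k$ of a chain to $1$ if and only if $l$ is true and
the steps $1,\ldots,k$ are active. Assume that an active step $k$ is violated.
Since $\alpha$ is closed under UCP, it assigns neither $p_{k-1}$ nor $p_k$.
Since $p_{k-1}$ is true, $l$ is true and the steps $1,\ldots,k$ are active.
Then $p_k$ is true both for $k<T$ and for $k=T$, a contradiction.
\end{proof}

For a labeling $h$, let $\beta_h$ be the following partial assignment. It sets
$g_{v,b}=1$ if $b=h_v$ and $g_{v,b}=0$ otherwise. In every chain which is then not
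active, it sets the inner members preceding the first inactive step to $1$ and
the other inner members to $0$.

\begin{lemma}\label{lem:glued}
Every assignment of $z$ extends to exactly one model of $\phi\wedge\beta_h$, and
this model satisfies (\ref{eq:glue}). The same is true for $\phi'$.
\end{lemma}

\begin{proof}
The chains that are not active are satisfied by $\beta_h$. The active chains
imply (\ref{eq:glue}), which determines and satisfies the gadgets. Both ends of an
active chain then have the same value, so the chain is satisfied if and only if
all its members have this value.
\end{proof}

\section{Approximation of derivations}
\label{sec:approximation}

Let $\psi$ be a formula without the empty clause. Its \emph{nodes} are the
constants $\top$ and $\bot$, all literals, and for every clause $E\in\psi$ and
$l\in E$, all initial segments of the conjunction of the negations of the literals
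in $E\setminus\{l\}$, in some fixed order. If $\psi$ has $\nu$ variables, then the
number $N$ of the nodes is at most $2+2\nu+\|\psi\|^2$.

A \emph{rule} derives a node $g$ from nodes $g_1$ and $g_2$ whenever
$\psi\wedge g_1\wedge g_2$ implies $g$. If UCP derives a literal $l$ or a
contradiction from $\psi\wedge\alpha$, then $l$ or $\bot$, respectively, can be
derived from $\alpha\cup\{\top\}$ by rules.

We consider derivations from random assumptions of the following form. Let $V$
be a finite set. Assume a set of \emph{facts}, each of which has a support
consisting of one or two elements of $V$, with at most two facts having the same
support. The support of a set of facts is the union of their supports. For a set
of facts $A$ and $S\subseteq V$, let $A|_S$ consist of the facts in $A$ whose
support is contained in $S$.

Let $\mathbf A$ be a random set of facts and let $w\ge2$ be an even integer. A
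\emph{pattern} is a set $A|_S$, where $A$ is a possible value of $\mathbf A$ and
$|S|\le w$. At most $\gamma=4^{w^2}$ patterns are supported inside a given set of
size at most $w$.

\begin{definition}
An \emph{$R$-sunflower} with the \emph{core} $S_0\subseteq V$ is a family of
patterns $P$ with different supports $S\supseteq S_0$, such that the sets
$S\setminus S_0$ form an $R$-spread family and all the patterns have the same
restriction $P|_{S_0}$, which is called the \emph{core pattern}.
\end{definition}

Assume that some pairs $(g,P)$ of a node and a pattern are given as
\emph{axioms}. The \emph{statements} form the smallest set of pairs which contains
the axioms and is closed under the following operations.
\begin{itemize}
\item \emph{Join.} If $(g_1,P_1)$ and $(g_2,P_2)$ are statements, a rule derives
$g$ from $g_1$ and $g_2$, and $P\supseteq P_1\cup P_2$ is a pattern, then $(g,P)$
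is a statement.
\item \emph{Plucking.} If $(g,P)$ is a statement for every member $P$ of an
$R$-sunflower with the core pattern $P_0$, then $(g,P_0)$ is a statement.
\end{itemize}
We fix an order in which the statements are generated and one justification for
each of them. Hence, at most $N\gamma(|V|+1)^w$ sunflowers are \emph{used}.

\begin{lemma}\label{lem:approximation}
Let $R\ge1$ and $\kappa\ge8\gamma^2RN^{2/w}$. Assume that
$\Pr[P\subseteq\mathbf A]\le\kappa^{-v}$ for every pattern $P$ with support of size
$v$. If with probability at least $1/2$, a node $g^*$ can be derived by rules from
the nodes $g$ of the axioms $(g,P)$ with $P\subseteq\mathbf A$, then
$(g^*,\emptyset)$ is a statement.
\end{lemma}

\begin{proof}
Call $P$ minimal for $g$, if it is minimal under inclusion among the patterns
forming a statement with $g$. Let us prove that at most $(\gamma^2R)^v$ minimal
patterns for $g$ have support of size $v\ge1$. Otherwise, choose more than
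$(\gamma R)^v$ of them with different supports. Let $S_0$ be a maximal set
contained in at least a fraction $(\gamma R)^{-|S_0|}$ of these supports. Then
$|S_0|<v$, and the supports containing $S_0$ form a $(\gamma R)$-spread family
after $S_0$ is removed. The patterns with the most frequent restriction to $S_0$
form an $R$-sunflower, and plucking it contradicts their minimality.

It follows that $\mathbf A$ contains a pattern with support larger than $w/2$ which
is minimal for some node with probability at most
$$
N\sum_{v>w/2}(\gamma^2R/\kappa)^v\le\sum_{v\ge1}8^{-v}=1/7\;.
$$
Similarly, $\mathbf A$ contains a non-empty pattern minimal for $g^*$ with
probability at most $1/7$. Choose a value $A$ for which neither of these events
occurs and $g^*$ is derived.

By induction on the derivation, every derived node has a minimal pattern contained
in $A$. Indeed, if $g_1$ and $g_2$ have such patterns with supports $S_1$ and $S_2$,
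then $|S_1\cup S_2|\le w$ and we can use the join with $P=A|_{S_1\cup S_2}$. For
$g^*$, the minimal pattern contained in $A$ has to be empty.
\end{proof}

\section{Projections of a URC formula}
\label{sec:projections}

In this section and the next two, we assume the hypotheses of
Theorem~\ref{thm:tame} and fix a selection. The number $N$ of the nodes of $\psi$
is polynomial in $\tau$, so we can fix an even constant $w$ with
$N^{2/w}\le\tau^{1/3}$. All estimates are meant for large $\tau$, and the constants
in them may depend on $C$ and $d$.

For a set of literals $\beta$ and $Z\subseteq[n]$, let $Y(\beta,Z)\subseteq\bin^Z$
be the set of the values of $z_Z$ in the models of $\psi\wedge\beta$. We show that
such a projection is either dense or restricted on small sets of coordinates.

\begin{definition}
A random point $y\in\bin^Z$ is \emph{$R$-rich}, if for every $R$-spread family
$\mathcal S$ of subsets of $Z$ of size at most $w$ and any assignments
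$a_S\in\bin^S$, the probability that $y_S\ne a_S$ for all $S\in\mathcal S$ is at
most $e^{-\sqrt\tau}$.
\end{definition}

\begin{lemma}\label{lem:rich}
Let $R$ be a positive integer. If there is an $R$-rich random point with values in
$Y=Y(\beta,Z)$, then $Y$ has density at least $2^{-R^2\tau-1}$.
\end{lemma}

\begin{proof}
Let $k=R^2\tau$ and assume that the density is less than $2^{-k-1}$. The facts are
the equations $z_i\oplus z_j=b$ with support $\{i,j\}\subseteq Z$. Give every
coordinate an independent random color from $[k]$, choose a uniformly random point
$y^0\in\bin^Z$, and let $\mathbf A$ consist of the equations between coordinates of
the same color that hold at $y^0$. A pattern with support of size $v$ contains a
forest with at least $v/2$ edges, so it is contained in $\mathbf A$ with probability
at most $k^{-v/2}$. We have $\sqrt k=R\sqrt\tau\ge8\gamma^2RN^{2/w}$.

The axioms are $(g,\emptyset)$ for $g\in\beta\cup\{\top\}$ and the pairs consisting
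of a literal on $e_{ij}$ and the equation it expresses. For a fixed coloring, the
solutions of $\mathbf A$ are at most $2^k$ fixed translates of $y^0$. Hence, with
probability at least $1/2$, none of them is in $Y$. Since $\psi$ is URC, $\bot$ is
derived in this case. By Lemma~\ref{lem:approximation}, $(\bot,\emptyset)$ is a
statement.

Consider a used sunflower. If an assignment of its core $S_0$ satisfies the core
pattern, then it extends to a solution of each member, since a pattern contains
the equations for all pairs in each of its connected components. By richness, the
random point satisfies the core pattern and no member with probability at most
$2^we^{-\sqrt\tau}$. The number of the used sunflowers is polynomial in $\tau$, so
there is $y\in Y$ for which this happens for none of them.

Choose a model of $\psi\wedge\beta$ with $z_Z=y$. By induction on the statements
$(g,P)$, if $y$ satisfies $P$, then $g$ is true in this model. For
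$(\bot,\emptyset)$, this is a contradiction.
\end{proof}

We use two kinds of rich points.

\begin{proposition}\label{prop:flat}
If there is a $(3,\tau)$-flat random point with values in $Y(\beta,Z)$, then this
set has density at least $2^{-\tau^3-1}$.
\end{proposition}

\begin{proof}
A $\tau$-spread family has $\lfloor\tau/w\rfloor$ disjoint members, and they cover
at most $\tau$ coordinates. The point avoids the prescribed assignments on all of
them with probability at most $8(1-2^{-w})^{\lfloor\tau/w\rfloor}$. Hence, it is
$\tau$-rich and Lemma~\ref{lem:rich} applies.
\end{proof}

\begin{proposition}\label{prop:product}
Let $Z$ be partitioned into at most $\tau^{36}$ sets $Z_j$ of size at most $d$, and
let $P=\prod_jA_j$, where $A_j$ is $2$-full in $\bin^{Z_j}$. If $Y(\beta,Z)$ contains
at least a fraction $2^{-\tau^4}$ of $P$, then it has density at least
$2^{-\tau^{35}-1}$.
\end{proposition}

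\begin{proof}
Let $\delta=\tau^{-12}$ and $R=\tau^{17}$. Let $\rho_0$ be a random partial
assignment which independently assigns each coordinate with probability $\delta$,
using a uniformly random value. Let $\rho$ be $\rho_0$ conditioned on assigning at
most two coordinates in every $Z_j$. The condition has probability at least
$(1-d^3\delta^3)^{\tau^{36}}=\Omega(1)$, and the restrictions $\rho_j$ of $\rho$ to the
sets $Z_j$ are independent.

We can couple $\rho$ with a uniformly random $y\in P$ so that $y$ always extends
$\rho$. Namely, given $y$, choose independently for each $j$ a non-empty partial
assignment $\sigma$ of at most two coordinates of $Z_j$ agreeing with $y$ with
probability
$$
\Pr[\rho_j=\sigma]\,/\Pr[y\mbox{ extends }\sigma]\;,
$$
and choose the empty assignment with the remaining probability. By $2$-fullness, the
denominator is at least $2^{-d}$ for every such $\sigma$. Hence, these probabilities
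sum to $O(\delta)<1$, and the chosen assignment has the distribution of $\rho_j$.

Consider an $R$-spread family $\mathcal S$ with assignments $a_S$. Some point
$y^*\in\bin^Z$ extends at least a fraction $2^{-w}$ of them, and the corresponding
subfamily is $(2^{-w}R)$-spread. Each coordinate is assigned by $\rho_0$ in agreement
with $y^*$ independently with probability $\delta/2$. By Lemma~\ref{lem:spread}(ii),
$\rho_0$ extends no $a_S$ with probability at most $e^{-\Omega(\tau^5)}$. A bound of
the same form holds for $\rho$, hence for $y$, and hence for $y$ conditioned on
belonging to $Y(\beta,Z)$. The last point is therefore $R$-rich and
Lemma~\ref{lem:rich} applies.
\end{proof}

\section{Stability of literals}
\label{sec:stability}

An auxiliary variable may depend on all coordinates of $z$, as a hash function does.
In this section, we show that only a limited amount of such dependence is possible.
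We use the parameters
$$
\begin{array}{lllll}
m=\tau^4, & K=\tau^{36}, & \eta=\tau^{-37}, & r=\tau^{42}, & t=\tau^{201},\\[1mm]
\Delta=\tau^{202}, & \ell=\tau^{203}, & M=\tau^{240}, & f=(M-1)\ell\;. &
\end{array}
$$
For $y\in\bin^n$ and $F\subseteq[n]$, let $Q_F(y)$ be the set of the points that agree
with $y$ outside $F$. In this section, $F$ is a uniformly random set of size $f$. We
say that $Q_F(y)$ shatters a set $J$ of variables of $\psi$, if every assignment of
$J$ is true at some point of $Q_F(y)$.

\begin{lemma}\label{lem:shatter}
Let $A$ be the set of the points $y$ for which there is a set $J$ of $m$ variables
shattered by $Q_F(y)$ with probability at least $r^{-2m}$. Then $A$ has density less
than $2^{-m}$.
\end{lemma}

\begin{proof}
Assume the opposite. For every $y\in A$, fix such a set $J$ and choose
$I\subseteq[n]$ maximizing
$$
\tau^{7|I|}\Pr[Q_F(y)\mbox{ shatters }J\mbox{ and }I\subseteq F]\;.
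$$
The maximum is at least $r^{-2m}$ and at most $(\tau^7f/n)^{|I|}\le r^{-4|I|}$, so
$|I|\le m/2$. Let $F_y$ be $F$ conditioned on the event in the brackets. By
maximality,
\begin{equation}\label{eq:F-spread}
\Pr[U\subseteq F_y]\le\tau^{-7|U|}\qquad\mbox{for every }U\subseteq[n]\setminus I\;.
\end{equation}

There are at most $(N(n+1))^m$ pairs $(J,I)$, so one of them is shared by a set of
points of density at least $2^{-m\tau}$. By Lemma~\ref{lem:flatten}, we can fix a set
$T$ of at most $m\tau^2=\tau^6$ coordinates so that a uniformly random remaining point
$y$ of this set is $(1,\tau)$-flat outside $T$. Let $Z=[n]\setminus(T\cup I)$ and let
$\beta$ consist of the literals fixing the coordinates in $T\setminus I$.

Let $b$ be an assignment of $J$. Choose $y$, then $F_y$, and then a point
$y^b\in Q_{F_y}(y)$ at which $b$ is true. For $U\subseteq Z$ with $|U|\le\tau$, we
distinguish the possible intersections $U'=U\cap F_y$ and obtain from
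(\ref{eq:F-spread})
$$
\Pr[y^b_U=a]\le\sum_{U'\subseteq U}2^{1-|U\setminus U'|}\tau^{-7|U'|}
=2^{1-|U|}(1+2\tau^{-7})^{|U|}\le2^{2-|U|}\;.
$$
By (\ref{eq:F-spread}), $F_y$ is disjoint from $T\setminus I$ with probability at least
$1/2$. Conditioned on this, $y^b_Z$ is $(3,\tau)$-flat and belongs to
$Y(\beta\cup b,Z)$. By Proposition~\ref{prop:flat}, each of the $2^m$ sets
$Y(\beta\cup b,Z)$ has density at least $2^{-\tau^3-1}$.

On the other hand, an assignment of $z_Z$ extends to at most $2^{|I|+\tau}$ models of
$\psi\wedge\beta$, so it belongs to at most $2^{m/2+\tau}$ of these sets. Hence,
$m-\tau^3-1\le m/2+\tau$, which is false.
\end{proof}

\begin{proposition}\label{prop:stable}
Let $\Xi_1,\ldots,\Xi_t$ be maps which assign to every $y\in\bin^n$ a literal true at
$y$. Choose $i\in[t]$, $y\in\bin^n$, and $F$ uniformly and independently. Then choose
$y'$ uniformly among the points of $Q_F(y)$ at which $\Xi_1,\ldots,\Xi_{i-1}$ have the
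same values as at $y$. The probability that the literal $\Xi_i(y')$ is false at $y$ is
at most $\eta$.
\end{proposition}

\begin{proof}
Assume the opposite. Choose $y$ and $F$ and let $Q=Q_F(y)$. Given them, choose $r$
independent copies $(i_k,y'_k)$, $k\in[r]$, of the pair $(i,y')$. For $S\subseteq[r]$,
let $\lambda^S$ be the list of $r$ literals with
$$
\lambda^S_k=\Xi_{i_k}(y'_k)\ \mbox{ for }k\in S\;,\qquad
\lambda^S_k=\Xi_{i_k}(y)\ \mbox{ for }k\notin S\;.
$$

First, we show that the distribution of $(Q,\lambda^S)$ is almost the same for all $S$.
Let $k\notin S$ and let $X$ be the list $\lambda^S$ without its $k$-th entry. The index
$i_k$ is independent of $(y,F,X)$. Let us write $\Xi_i$ for $\Xi_i(y)$. By the chain
rule,
$$
\sum_{i=1}^t\Inf(\Xi_i;X\mid Q,\Xi_1,\ldots,\Xi_{i-1})\le\Ent(X)\le r\log N\;.
$$
Given $i_k=i$, $Q$, and $\Xi_1,\ldots,\Xi_{i-1}$, the literal $\Xi_i(y'_k)$ has the same
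distribution as $\Xi_i$ and is independent of $X$. By the inequalities of Pinsker and
Jensen, the total variation distance between $(Q,\lambda^S)$ and
$(Q,\lambda^{S\cup\{k\}})$ is at most $\sqrt{r\log N/t}$. Hence, for every $S$, the
distance between $(Q,\lambda^S)$ and $(Q,\lambda^\emptyset)$ is at most
\begin{equation}\label{eq:distance}
r\sqrt{r\log N/t}=o(\eta)\;.
\end{equation}

Now, let $S$ be a uniformly random subset of $[r]$ independent of everything else. Let
$\mathcal E(\lambda)$ be the event that at some point of $Q$, the positions of the false
literals of a list $\lambda$ form a subset of $S$ of size at least $\eta r/4$. All
literals of $\lambda^S$ which are false at $y$ have their positions in $S$, and their
expected number exceeds $\eta r/2$. Hence, $\mathcal E(\lambda^S)$ has probability at
least $\eta/4$. By (\ref{eq:distance}), $\mathcal E(\lambda^\emptyset)$ has probability at
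least $\eta/5$.

The set $S$ is independent of $(Q,\lambda^\emptyset)$. If $\lambda^\emptyset$ takes at most
$r^m$ vectors of truth values on $Q$, then the conditional probability of
$\mathcal E(\lambda^\emptyset)$ is at most $r^m2^{-\eta r/4}=o(\eta)$. Hence, with
probability at least $\eta/6$, the list takes more than $r^m$ vectors of values. By the
Sauer--Shelah lemma, $Q$ then shatters $m$ of its variables.

The pair $(y,\lambda^\emptyset)$ is independent of $F$. It follows that for a set of points
$y$ of density at least $\eta/12$, there is a list for which the shattering occurs with
probability at least $\eta/12$. For such $y$, some fixed $m$ variables of the list are
shattered with probability at least $r^{-m}\eta/12\ge r^{-2m}$. This contradicts
Lemma~\ref{lem:shatter}.
\end{proof}

\section{Existence of a tame box}
\label{sec:tame}

In this section, we prove Theorem~\ref{thm:tame}. Assume for a contradiction that no box
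of dimension $d$ is tame. For every such box $B$, fix a \emph{witness} $(B',l)$, which
consists of a box $B'\subseteq B$ and a literal $l$, such that the points of $B'$ at which
$l$ is true form a proper $2$-full subset of $B'$. Our goal is to combine many witnesses
on disjoint sets of coordinates and to apply Proposition~\ref{prop:product}.

Let $\mathcal W$ be a partition of $\bin^n$ into at most $2^\Delta$ classes and let
$S\subseteq[n]$ have size $\ell$. A \emph{fiber} is the intersection of a class with a set
$Q_S(y)$. Since $\ell\ge2^d(2\Delta+1)$, Lemma~\ref{lem:box} allows us to remove disjoint
boxes of dimension $d$ from every fiber until fewer than $2^{\ell-2\Delta}$ points remain.
Fix one way to do this for each $\mathcal W$ and $S$, and call the removed boxes
\emph{$S$-boxes}. The points outside the $S$-boxes have density at most $2^{-\Delta}$.

If $y$ belongs to an $S$-box with the witness $(B',l)$, let $\Xi_{\mathcal W,S}(y)$ be the
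one of $l$ and $\neg l$ which is true at $y$. For the other points, let it be any literal
true at $y$.

\begin{lemma}\label{lem:sites}
There are a partition $\mathcal W$ into at most $2^\Delta$ classes and disjoint sets
$D_1,\ldots,D_M$ of size $\ell$ with the union $D$ satisfying the following. Choose
$j\in[M]$ and $y\in\bin^n$ uniformly, and choose $y'$ uniformly in the intersection of the
class of $y$ with $Q_{D\setminus D_j}(y)$. Then with probability at least $1-2\eta$, the
point $y'$ belongs to a $D_j$-box and $\Xi_{\mathcal W,D_j}(y')$ is true at $y$.
\end{lemma}

\begin{proof}
Choose independent uniformly random sets $S_1,\ldots,S_t$ of size $\ell$. Let $\mathcal W_0$
have one class, let $\Xi_i=\Xi_{\mathcal W_{i-1},S_i}$, and let $\mathcal W_i$ be the
refinement of $\mathcal W_{i-1}$ by the value of $\Xi_i$. Each of these partitions has at
most $N^t\le2^\Delta$ classes.

Proposition~\ref{prop:stable} holds for every choice of the sets. By averaging, we can fix
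$i$ and $\mathcal W=\mathcal W_{i-1}$ so that its bound holds for a random $S=S_i$. The sets
$S$ and $F$ intersect with probability at most $\ell f/n=o(1)$, and $y'$ is uniformly
distributed for all $S$ and $F$. Hence, conditioned on $S\cap F=\emptyset$, the probability
that $y'$ is outside the $S$-boxes or $\Xi_{\mathcal W,S}(y')$ is false at $y$ is at most
$(1+o(1))\eta+2^{-\Delta}\le2\eta$. The conditioned pair $(S,F)$ has the distribution of
$(D_j,D\setminus D_j)$ for random disjoint sets $D_1,\ldots,D_M$. Another averaging finishes
the proof.
\end{proof}

A \emph{site} is a tuple $(B_j,B'_j,l_j,E_j)$ obtained from a $D_j$-box $B$ with the witness
$(B',l_j)$, where $B_j$, $B'_j$, and $E_j$ are the projections to $D_j$ of $B$, of $B'$, and
of the set of the points of $B$ at which $l_j$ is true. The projection is one-to-one on $B$.
A model of $\psi$ with $z_{D_j}\in B_j$ is \emph{correct} at the site, if it satisfies
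$$
l_j\ \Leftrightarrow\ z_{D_j}\in E_j\;.
$$
A point is correct, if its selected model is.

\begin{lemma}\label{lem:correct}
There are $K$ sites with different indices $j$ and a box $\Pi^*\subseteq\bin^n$, which is
the product of their boxes $B_j$ with all other coordinates fixed, such that at least a
fraction $2^{-\tau^3-4}$ of the points of $\Pi^*$ extend to a model correct at all $K$ sites.
\end{lemma}

\begin{proof}
Let $y\in\bin^n$ be uniformly random and let $W$ be the intersection of its class with
$Q_D(y)$. Then $\Ent(y\mid W)\ge M\ell-\Delta$. Independently for every $j\in[M]$, choose
$y^j$ uniformly among the points of $W$ that agree with $y$ on $D_j$. If $y^j$ belongs to a
$D_j$-box, let $\xi_j$ be the site obtained from this box. Otherwise, let $\xi_j$ be a
\emph{void site}, which consists only of the one-point box $B_j=\{y_{D_j}\}$ and at which no
point is correct. Let $\xi=(\xi_1,\ldots,\xi_M)$. By Lemma~\ref{lem:sites}, the expected
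number of the sites at which $y$ is not correct is at most $2\eta M$.

Given $W$, the point $y^j$ is uniform in $W$, and $W$ is a union of fibers for $D_j$. Since
$y_{D_j}=y^j_{D_j}$, it follows that $y_{D_j}$ is uniform in $B_j$ given $W$ and $\xi_j$.
Moreover, $\xi_j$ is generated from $W$ and $y_{D_j}$ using independent randomness. Hence,
$$
\Inf(y;\xi\mid W)\le\sum_{j=1}^M\Inf(y_{D_j};\xi_j\mid W)
\le\sum_{j=1}^M\left(\ell-\E\log|B_j|\right).
$$
Let $\Pi$ be the product of all boxes $B_j$, with the coordinates outside $D$ fixed as in
$W$. It contains $y$, and we have obtained $\Ent(y\mid W,\xi)\ge\E\log|\Pi|-\Delta$. By
Markov's inequality, we can fix $W$ and $\xi$ so that the conditional entropy of $y$ is at
least $\log|\Pi|-3\Delta$ and the expected number of the incorrect sites is at most $6\eta M$.

Let $U_0$ be the set of the points of $\Pi$ with at most $12\eta M$ incorrect sites. Since
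$y\in U_0$ with probability at least $1/2$, the entropy of $y$ is at most
$1+\log|\Pi|-\frac12\log(|\Pi|/|U_0|)$. Hence, $U_0$ has density at least $2^{-6\Delta-2}$ in
$\Pi$. In particular, at most $12\eta M$ sites are void.

We identify $\Pi$ with a cube using representative coordinates. By Lemma~\ref{lem:flatten},
fix at most $(6\Delta+2)\tau^{37}\le M/4$ of them so that the remaining part of $U_0$ is
$(1,\tau^{37})$-flat. At least $M/2$ sites are not void and have no fixed coordinate. If we
choose $K$ of them at random, a given point of $U_0$ is incorrect at one of them with
probability at most $24\eta K\le1/2$. Hence, we can choose $K$ sites so that at least half of
the remaining points are correct at all of them. A uniformly random one of these points is
$(2,\tau^{37})$-flat.

Call an assignment $p$ of the $dK$ coordinates of the chosen sites \emph{frequent}, if this
random point extends it with probability at least $2^{-dK-1}$. The frequent assignments have
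total probability at least $1/2$, and each has probability at most $2^{2-dK}$. Hence, at
least $1/8$ of all assignments are frequent. Let $Z$ consist of the representative
coordinates of $\Pi$ which are neither fixed nor in the chosen sites. Since
$dK+\tau\le\tau^{37}$, the point conditioned on a frequent $p$ is $(3,\tau)$-flat on $Z$.

Let $\beta_p$ consist of the literals which express $z\in\Pi$, the fixed coordinates, the
assignment $p$, and the values of the $K$ literals $l_j$ which are correct for $p$. By
Proposition~\ref{prop:flat}, $Y(\beta_p,Z)$ has density at least $2^{-\tau^3-1}$ for every
frequent $p$. Hence, some assignment of $Z$ belongs to $Y(\beta_p,Z)$ for at least a fraction
$2^{-\tau^3-4}$ of all $p$. Fixing this assignment yields $\Pi^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Consider the sites and the box $\Pi^*$ from Lemma~\ref{lem:correct}, and let $U\subseteq\Pi^*$
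be the set of the points which extend to a model correct at all the sites. The set
$A_j=E_j\cap B'_j$ is a proper $2$-full subset of $B'_j$.

Partition $B_j$ into $A_j$ and single points. This induces a partition of $\Pi^*$ into
products $P$. Call a site \emph{open} in $P$, if its factor is $A_j$. Let $Q_P$ be the box
obtained from $P$ by replacing $A_j$ with $B'_j$ at all open sites. Let $\beta_P$ consist of
the literals expressing $z\in Q_P$, of $l_j$ for the open sites, and of $\neg l_j$ for the
other sites whose single point belongs to $B'_j$. Let $Y_P\subseteq Q_P$ be the set of the
values of $z$ in the models of $\psi\wedge\beta_P$. By the definition of correctness,
$U\cap P\subseteq Y_P$.

A model satisfies $\beta_P$ for at most one $P$. Indeed, the open sites are exactly those for
which $l_j$ is true and $z_{D_j}\in B'_j$, and the other factors are given by $z$. Hence,
\begin{equation}\label{eq:count}
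\sum_P|Y_P|\le2^\tau|\Pi^*|\;.
\end{equation}

Let $P$ be the product containing a uniformly random point of $\Pi^*$ and let
$\zeta=2^{-\tau^3-5}$. Since $U$ has density at least $2\zeta$, we have
$|U\cap P|\ge\zeta|P|$ with probability at least $\zeta$. By (\ref{eq:count}), we have
$|Y_P|>2^{\tau+2}|P|/\zeta$ with probability at most $\zeta/4$. The sites are open
independently, each with probability at least $2^{-d}$. By the Chernoff bound, fewer than
$K/2^{d+1}$ of them are open with probability $e^{-\Omega(K)}\le\zeta/4$. Hence, there is $P$
with $|Y_P\cap P|\ge\zeta|P|$ and
$$
\frac{|Y_P|}{|Q_P|}\le\frac{2^{\tau+2}}{\zeta}\left(1-2^{-d}\right)^{K/2^{d+1}}
=2^{-\Omega(\tau^{36})}\;.
$$
On the other hand, Proposition~\ref{prop:product} applied to $\beta_P$ and the representative
coordinates of $Q_P$ shows that this ratio is at least $2^{-\tau^{35}-1}$. This is a
contradiction.
\end{proof}

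\section{Proof of the results}
\label{sec:proof}

We prove the two separations together. The derivations of $\neg a$ from paths do not use any
assignment of the switches, so we can analyze them first and choose a labeling afterwards.

\begin{proof}[Proof of Theorems~\ref{thm:pc} and~\ref{thm:urc}]
In this proof, let $w=60c$, $L=2w(w+1)$, and $\epsilon=1/(4200L)$. For a large $\tau$, let
$n=\tau^{700}$ and $q=n^L$, and consider the formulas $\phi$ and $\phi'$ from
Section~\ref{sec:formulas}. They belong to the required classes by
Proposition~\ref{prop:upper}. Assume that $\psi$ is a URC and domain consistent encoding of
$\phi$ or a URC encoding of $\phi'$ which satisfies the bounds in the theorems. Then
$\|\psi\|\le q^{6c}$, the ambiguity is at most $2^{q^{6\epsilon}}=2^\tau$, and $\psi$ has
$N\le q^{13c}$ nodes.

\medskip\noindent\emph{The statements.}
For every gadget, apply Section~\ref{sec:approximation} with $R=n$ as follows. The facts are
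the inner vertices, each being its own support, and $\mathbf A$ contains an independent
uniformly random vertex from every inner layer. The patterns are the sets of at most $w$
inner vertices from different layers, and we can use $\kappa=q\ge8\gamma^2nN^{2/w}$. The
axioms are $(\top,\emptyset)$ and $(x_{uv},\{u,v\}\setminus\{o,o'\})$ for all edges.

The edges of the path given by $\mathbf A$ imply $\neg a$ in $\phi$ and are inconsistent with
$\phi'$. In both cases, the assumption on $\psi$ implies that the node $\neg a$ can be derived
from them. By Lemma~\ref{lem:approximation}, $(\neg a,\emptyset)$ is a statement.

\medskip\noindent\emph{The labeling.}
Consider a gadget and write $y=(y_0,\ldots,y_{L-1})$ for the values of
$z_{i_0},\ldots,z_{i_{L-1}}$. Given a labeling $h$, the \emph{color} of a vertex $v$ in layer
$j$ is $y_j\oplus y_{j+1}\oplus h_v$ as in (\ref{eq:glue}). The \emph{marks} of a pattern $S$
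are the vertices in $S\cup\{o,o'\}$. Let $G_k(S)$ be the set of $y\in\bin^L$ for which any two
marks whose layers differ by at most $k$ have the same color. It is sufficient to require this
for consecutive marks. A \emph{run} is a maximal sequence of marks in consecutive layers.
Since $L>w+1$, no run contains both $o$ and $o'$, so the layers in a run differ by at most $w$.

We need a labeling which satisfies
\begin{equation}\label{eq:labeling}
G_w(S_0)\subseteq\bigcup_{S\in\mathcal S}G_1(S)
\end{equation}
for every gadget and every used sunflower $\mathcal S$ with the core $S_0$. Choose $h$ at
random. Fix $\mathcal S$, $y$, and the labels of $S_0$, and assume $y\in G_w(S_0)$. For
$S\in\mathcal S$, the marks of $S_0$ in one run of $S$ have the same color, so some choice of
the labels of $S\setminus S_0$ gives $y\in G_1(S)$. At least $n/w$ of the sets $S\setminus S_0$
are pairwise disjoint. Hence, $y$ violates (\ref{eq:labeling}) with probability at most
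$(1-2^{-w})^{n/w}$. The number of the choices of a gadget, a used sunflower, and $y$ is
polynomial in $n$, so a suitable labeling $h$ exists.

The formula $\psi\wedge\beta_h$ is URC. By Lemma~\ref{lem:glued}, it satisfies the assumptions
of Theorem~\ref{thm:tame} with $C=7cL$, and its models satisfy (\ref{eq:glue}). Fix a selection
and a tame box $B$ of dimension $L$. Consider the gadget whose tuple consists of representative
coordinates of $B$, and identify $B$ with $\bin^L$.

\medskip\noindent\emph{The induction.}
We prove that for every statement $(g,S)$ of this gadget, $g$ is true at all points of $G_1(S)$.
For the axioms, this follows from (\ref{eq:glue}). For a join, it follows from the soundness of
the rules, since $G_1(S)$ can only decrease when $S$ is extended.

Assume that $(g,S_0)$ is obtained by plucking. By the induction hypothesis and
(\ref{eq:labeling}), $g$ is true on $G_w(S_0)$. Let $y\in G_1(S_0)$. The \emph{groups} are the
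runs of $S_0$, except that the runs of $o$ and $o'$ form one group. The colors of a run in the
layers $j,\ldots,j'$ depend on the coordinates $j,\ldots,j'+1$ modulo $L$, so different groups
use disjoint sets of coordinates. Split the coordinates of every group into two blocks, the even
ones and the odd ones. Since $L$ is even, flipping either block changes the colors of all marks
in the group and of no other mark. Let $B'\subseteq B$ be the box given by $y$ and all these
blocks.

Let us verify that $G_w(S_0)\cap B'$ is $2$-full in $B'$. For a point of $B'$, define the
\emph{sign} of a group as the parity of the number of its flipped blocks. The groups are
arranged in a cycle and are separated by at most $w+1$ gaps. A point of $B'$ belongs to
$G_w(S_0)$ if and only if for every gap of length at most $w$, the signs of the two adjacent
groups have a prescribed sum. Since $L>w(w+1)$, some two consecutive marks have distance greater
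than $w$. Hence, these equations contain no cycle and have a solution. The set of the solutions
is invariant under flipping both blocks of one group, so two blocks from different groups take
all four combinations of values. It is invariant also under flipping one block in every group,
so the same is true for two blocks from one group.

In particular, $g$ is true at some point, so it is not $\bot$ and is a conjunction of literals.
Since $B$ is tame, each of these literals is true on $B'$. Hence, $g$ is true at $y$, and the
induction is finished.

\medskip
We have $G_1(\emptyset)=B$, so the statement $(\neg a,\emptyset)$ implies that $\neg a$ is true
on $B$. However, $a=y_0\oplus y_1$ by (\ref{eq:glue}), and this takes both values on $B$. This
contradiction finishes the proof.
\end{proof}

\section{Conclusion and further research}
\label{sec:conclusion}

We have shown that no polynomial bounds the cost of passing from $\UC_2$ to URC or from URC to
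PC, if the auxiliary variables are determined by the input or, more generally, if the ambiguity
is at most $2^{s^\epsilon}$ for a formula of length $s$ and a suitable $\epsilon$ depending on the
polynomial (Theorems~\ref{thm:pc} and~\ref{thm:urc}). Hence, a positive answer to the question of
Ku\v{c}era and Savick\'y would require a construction which gives some inputs exponentially many
extensions.

The main open problem is to remove the bound on the ambiguity. It is used in two counting steps,
at the end of the proof of Lemma~\ref{lem:shatter} and in (\ref{eq:count}). It would be sufficient
to prove that without this bound, at least one selection in Theorem~\ref{thm:tame} has a tame box.
Two further questions concern parsimonious encodings. Our lower bounds are superpolynomial, and we
do not know whether they can be made exponential. We also do not know whether $\UC_{k+1}$ can be
separated from $\UC_k$ for $k\ge2$.

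\begin{thebibliography}{99}

\bibitem{Sav23}
P.~Savick\'y.
On CNF formulas irredundant with respect to unit clause propagation.
arXiv:2309.01750, 2023.

\bibitem{BMS12}
L.~Bordeaux and J.~Marques-Silva.
Knowledge compilation with empowerment.
In \emph{SOFSEM 2012}, pages 612--624.

\bibitem{dV94}
A.~del Val.
Tractable databases: How to make propositional unit resolution complete through compilation.
In \emph{KR 1994}, pages 551--561.

\bibitem{KS20}
P.~Ku\v{c}era and P.~Savick\'y.
Bounds on the size of PC and URC formulas.
\emph{Journal of Artificial Intelligence Research}, 69:1395--1420, 2020.

\bibitem{GK13a}
M.~Gwynne and O.~Kullmann.
Towards a theory of good SAT representations.
arXiv:1302.4421, 2013.

\bibitem{BKNW09}
C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh.
Circuit complexity and decompositions of global constraints.
In \emph{IJCAI 2009}, pages 412--418.

\bibitem{GK13b}
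M.~Gwynne and O.~Kullmann.
On SAT representations of XOR constraints.
arXiv:1309.3060, 2013.

\bibitem{Raz85}
A.~A. Razborov.
Lower bounds on monotone complexity of the logical permanent.
\emph{Mathematical Notes}, 37:485--493, 1985.

\bibitem{Ros14}
B.~Rossman.
The monotone complexity of $k$-clique on random graphs.
\emph{SIAM Journal on Computing}, 43:256--279, 2014.

\bibitem{ALWZ21}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang.
Improved bounds for the sunflower lemma.
\emph{Annals of Mathematics}, 194:795--815, 2021.

\bibitem{LMMPZ22}
S.~Lovett, R.~Meka, I.~Mertz, T.~Pitassi, and J.~Zhang.
Lifting with sunflowers.
In \emph{ITCS 2022}.

\bibitem{GLMWZ16}
M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman.
Rectangles are nonnegative juntas.
\emph{SIAM Journal on Computing}, 45:1835--1869, 2016.

\bibitem{RT12}
P.~Raghavendra and N.~Tan.
Approximating CSPs with global cardinality constraints using SDP hierarchies.
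In \emph{SODA 2012}, pages 373--387.

\bibitem{Sze69}
E.~Szemer\'edi.
On sets of integers containing no four elements in arithmetic progression.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 20:89--104, 1969.

\bibitem{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13:145--147, 1972.

\bibitem{She72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in infinitary languages.
\emph{Pacific Journal of Mathematics}, 41:247--261, 1972.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem{JLR00}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\end{thebibliography}

\end{document}
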